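# The Cost of Congestion in Divergent Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkel, Haddad and Ye introduced two models of congestion whose Markov chains are divergent by construction: uncontrolled open channel systems and increasing pushdown automata. We determine the complexity of approximating the probability of reaching a finite set in both. It is governed by one parameter, the capacity, which bounds the weights that compete with arrivals. For channel systems the problem is PSPACE-complete when the capacity is unary and EXPSPACE-complete when it is binary. For pushdown automata it is respectively P-complete and EXPTIME-complete. The last lower bound needs only two control states and linear weights, whereas with constant weights the problem is in PSPACE. We then consider properties given by deterministic parity automata. For increasing pushdown automata with binary weights, approximation remains EXPTIME-complete, and probabilities 0 and 1 are recognised in polynomial time. For channel systems the bounds are unchanged if all arrival weights have degree at least two, and approximation is impossible if linear weights are allowed.

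## 1 Introduction

**Congested models.** When a server is overloaded, new requests become more likely than completions. Finkel, Haddad and Ye [11] model this by weights that grow polynomially with the load. They obtain *uncontrolled* probabilistic open channel systems (pOCS) and *increasing* probabilistic pushdown automata (pPDA). Both are *divergent* for finite targets: up to any given error, only finitely many configurations matter. So the reachability probability can be approximated, although reachability itself is undecidable for pOCS.

**Known complexity results.** For pPDA with constant weights, reachability probabilities can be approximated in PSPACE [7, 8]. Both approximation and almost-sure termination are hard for PosSLP, the sign problem for arithmetic circuits, which is not known to be in NP [8]. For polynomial weights, Barbot, Bouyer and Haddad [3] give a method based on importance sampling and evaluate it experimentally. Faure, Finkel and Ye [9] bound the exploration depth for several models that are decisive in the sense of [1]. We know of no complexity bound for the two classes of [11].

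**Two questions.** First, how much can a congested system compute before it collapses? The algorithms of [11] enumerate configurations, and one may hope to do much better. This hope seems reasonable for pPDA, where reachability is polynomial and no transition can compare the height with a large constant. Second, what can the system still compute after the collapse? This concerns infinite targets and $\omega$-regular properties.

**Our contributions.** The table summarises our answers. The *capacity* $B$ bounds the constant weights that compete with an arrival, and "c." means complete.

| Model | Finite target, unary $B$ | Finite target, binary $B$ | Parity, unary $B$ | Parity, binary $B$ |
|---|---|---|---|---|
| Increasing pPDA | P-c. | EXPTIME-c. | P-hard, in EXPTIME | EXPTIME-c. |
| Uncontrolled pOCS, all arrival degrees $\ge2$ | PSPACE-c. | EXPSPACE-c. | PSPACE-c. | EXPSPACE-c. |
| Uncontrolled pOCS | PSPACE-c. | EXPSPACE-c. | unsolvable | unsolvable |

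- Our main result is the EXPTIME lower bound. Linear weights let a pPDA measure its own height by sampling. It can then run an exponentially long computation whose tape is stored in its return probabilities.
- For finite targets we give an algorithm for pPDA that is polynomial in $B$, in the input length and in the number of bits required. We prove unconditionally that some positive power of $B$ is necessary.
- The model checking of polynomial pPDA is left as future work in [11]. We solve its approximate and qualitative $\omega$-regular versions for increasing pPDA. The qualitative one is polynomial, even with binary weights.
- For pOCS, we show that linear congestion only slows computations down, while quadratic congestion stops them.

**Organisation.** Section 2 presents the models and problems. Sections 3 and 4 deal with channel systems and pushdown automata. Section 5 is devoted to the model checking of the latter, and Section 6 concludes. One technical proof is given in the Appendix.

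## 2 Congested Markov chains

### 2.1 Models: definitions and problems

**Notations.** A *congestion polynomial* is a non-constant polynomial of $\mathbb N[X]$ with positive constant term. Polynomials are given by the list of all their coefficients, and integers are written in binary. In both models, an enabled transition is chosen with probability proportional to its weight.

**Definition 2.1 (Uncontrolled pOCS [11]).** Such a system has finitely many control states and FIFO channels over a finite alphabet, with a distinguished channel $c_{in}$ and letter $\#$. The *load* of a configuration is its total number of letters. There are two kinds of transitions.

- Every control state has one *arrival*, which keeps the state and appends $\#$ to $c_{in}$. Its weight is a congestion polynomial in the load.
- A *service* updates the control state, removes a prescribed letter from the front of a channel, and appends at most one letter to a channel. It may write to $c_{in}$ only if it reads from $c_{in}$. Its weight is a positive integer.

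**Definition 2.2 (Increasing pPDA [11]).** A configuration $(q,w)$ consists of a control state and a stack, whose top is on the right. Its *load*, or *height*, is $|w|$. Its *head* consists of $q$ and the top letter, or the empty word $\lambda$.

A transition updates the state and replaces the top letter by zero, one or two letters. It is then called a *pop*, a *swap* or a *push*. On the empty stack, a transition writes at most one letter. The weight of a push is a congestion polynomial in the height, and all other weights are positive integers. Moreover:

- every head that enables a pop also enables a push;
- from every non-empty head, some sequence of swaps leads to a head that enables a push.

Deadlocks can only occur on the empty stack, and we add an idle loop to each of them.

The *capacity* $B$ of a pOCS is the largest total weight of the services leaving a control state. That of a pPDA is the largest total weight of the pops leaving a head. We take $B\ge1$.

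> **The reachability (CRP) and model checking (MCP) problems**
>
> - Input: a model, an initial configuration $s_0$, an integer $k\geq1$ in unary, and either a finite list $A$ of configurations (CRP) or a deterministic parity automaton reading the fired transitions (MCP).
> - Output: an interval of length at most $2^{-k}$ containing the probability of reaching $A$ (CRP) or of acceptance (MCP).

We write $\ell$ for the input length. In the *unary* version, the input also contains $B$ in unary. It is enough to achieve an error $O(2^{-k})$.

All hardness results concern the promise problem of separating probabilities at least $2/3$ from probabilities at most $1/3$. A problem is *complete* for a class if this promise problem is hard for the class and the interval can be computed within its resource bounds.

**Example 2.3.** Take one state and one letter, a pop of weight $B$ and a push of weight $X+1$. From height 1, the stack is never emptied with probability
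$$\Big(\sum_{n\ge0}\frac{B^n}{(n+1)!}\Big)^{-1}=\frac{B}{e^B-1}.$$
This is doubly exponentially small in the length of $B$. Our lower bounds use the time that elapses before such a collapse.

### 2.2 Truncating the load

The next lemma makes explicit the divergence proved in [11].

**Lemma 2.4.** *Let $n\ge h\ge2B$. In both models, the probability of reaching a load at most $h$ from load $n$ is at most $2^{h-n}$.*

*Proof.* At load $j>h$, let $p_+$ and $p_-$ be the probabilities that the load increases and decreases. A congestion polynomial is at least $j$ at $j$, so $p_-\le(B/j)p_+\le p_+/2$. One step multiplies $2^{-\mathrm{load}}$ on average by $1+p_--p_+/2\le1$. Optional stopping concludes the proof. ∎

## 3 Complexity of channel systems

We use a standard fact. Suppose that the states of a finite Markov chain are words of length at most $m$, and that its rational transition probabilities and its target are computable in time polynomial in $m$. Then its reachability probabilities can be approximated within $2^{-m}$ in space polynomial in $m$. Indeed, graph reachability, integer determinants and division are computable in polylogarithmic space (see [4]), and the entries of the matrix can be recomputed on demand.

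**Theorem 3.1.** *The CRP of uncontrolled pOCS is solvable in space polynomial in $\ell$ and $B$. It is PSPACE-complete for unary $B$ and EXPSPACE-complete for binary $B$. Hardness holds with two channels and any fixed congestion polynomial $W$ as the weight of all arrivals.*

*Proof.* • **Upper bound.** Let $h$ be the maximum of $2B$ and the loads of $s_0$ and of the elements of $A$. Stop the run at load $h+k$. By Lemma 2.4 the error is at most $2^{-k}$, and the fact above applies.

• **Lower bound.** A *queue machine* is a deterministic finite control with one FIFO queue, initially empty. A step either appends a letter, or removes the front letter and branches on it. It simulates a Turing machine by writing the input and then rotating the tape through the queue.

So an instance of a language in PSPACE (resp. EXPSPACE) yields in polynomial time a queue machine and an integer $S$ of polynomial (resp. exponential) magnitude, with the following properties. The queue never holds more than $S$ letters, and the machine stops within $2^S$ steps. On a positive instance it stops in state $q_f$ with an empty queue. On a negative one it never visits $q_f$.

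The pOCS has the channel $c_{in}$ and one channel for the queue, both initially empty. Removing a letter is a service. Appending a letter is a service that consumes a $\#$ from $c_{in}$. Every state also has a looping service that discards a $\#$. All services have weight $K=2W(3S)$. The target is $q_f$ with empty channels, which is unreachable on a negative instance.

Consider a positive instance. Let $z$ be the length of $c_{in}$, and call *overflow* the event $z=2S$. Before an overflow, the arrival has weight between $1$ and $K/2$, and the total enabled weight is at most $3K$. After an arrival, the next simulating service is enabled. So within any two steps, the simulation advances or an overflow occurs with probability at least $(3K)^{-2}$. The expected number of steps until the machine stops or an overflow occurs is therefore at most $18K^22^S$.

While $0<z<2S$, a decrease of $z$ is at least twice as likely as an increase, so $2^z$ is a supermartingale. Each excursion of $z$ away from $0$ thus overflows with probability at most $2^{1-2S}$. If no excursion begun before the machine stops overflows, the target is reached almost surely. It is therefore missed with probability at most $36K^22^{-S}$, which is below $1/3$ once $S$ is large. ∎

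For properties of infinite runs, the degree of the arrival weights matters. The reason is the summability criterion familiar from reinforced urns [6].

**Theorem 3.2.**

1. *For uncontrolled pOCS whose arrival weights all have degree at least two, the MCP is solvable in space polynomial in $\ell$ and $B$. It is PSPACE-complete for unary $B$ and EXPSPACE-complete for binary $B$.*
2. *With arrival weight $X+1$ and service weights $1$, no algorithm separates the cases where a given control state is visited with probability $1$ and with probability $0$.*

*Proof.* • **Item 1.** Hardness follows from the previous reduction, with $W=X^2+1$ and the property "visit $q_f$".

From load $n\ge2$, the probability that a service ever fires is at most
$$\sum_{j\ge n}B/j^2\le B/(n-1).\tag{1}$$
Let $M$ be the load of $s_0$ plus $2B+k$, and let $N=M+2^kB$. Run the system together with the parity automaton until one of the two following events occurs, which happens almost surely.

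The first event is the $k$-th service after the load first reaches $M$. We then reject. Between these two times the load is at least $2B+1$, so by (1) this event has probability at most $2^{-k}$.

The second event is that the load reaches $N$. We then return the verdict of the parity automaton on the continuation that consists of arrivals only. By (1), it is wrong with probability at most $2^{-k}$.

Until we stop, the channels contain at most $M+2k+1$ maximal blocks of equal letters, each of length at most $N$. Writing these lengths in binary gives descriptions of size polynomial in $\ell$ and $B$. The fact on finite chains applies.

• **Item 2.** Simulate an arbitrary Turing machine as in Theorem 3.1, without the discarding services. After at most one arrival, the next simulating service is enabled and remains so. From load $n$, it is postponed forever with probability $\prod_{j\ge n}\frac{j+1}{j+2}=0$. So $q_f$ is visited almost surely if the machine accepts, and never otherwise. ∎

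## 4 Complexity of pushdown automata

### 4.1 An algorithm that proceeds by heights

We first *prepare* the automaton, in polynomial time and without changing $B$. The control states of a prepared automaton carry priorities. A run is accepted if the largest priority seen infinitely often is even.

For the MCP, we take the product with the parity automaton. For the CRP, we annotate each stack letter with the word below it if this word is a prefix of a stack occurring in $A$, and with a dummy symbol otherwise. The head then determines membership in $A$. A flag in the control state is raised forever by any transition fired from $A$. The priority is 2 if the flag is raised and 1 otherwise. Both constructions preserve Definition 2.2.

Finally, consider a bottom strongly connected component of the chain that contains only empty stacks. We redirect its transitions to a new state that writes a letter and then pushes forever. This state receives the largest priority of the component, so the acceptance probability is unchanged.

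Let $m$ be the number of heads. Now, from every configuration, some path of at most $m$ transitions without pops increases the height.

The next proposition uses backward recursion on levels, as is done for quasi-birth-and-death processes [5]. Here the recursion is non-linear and exact values may be exponentially long, so we round them.

**Proposition 4.1.** *Let $N$ exceed the height of $s_0$. A prepared pPDA reaches height $N$ almost surely. The law of its head at the first such time can be computed with total error $2^{-k}$ in time polynomial in $\ell$ and $N$.*

*Proof.* Below height $N$, every enabled transition has probability at least some $\rho$, with $\log(1/\rho)$ polynomial in $\ell$ and $\log N$. From any configuration below this height, the expected time to reach it is thus at most $\tau=mN\rho^{-mN}$.

Start at height $n\le N$ with head $\eta$, and stop at height $n-1$ or $N$. The *outcome* is the control state in the first case and the head in the second. Its law $G_n(\eta)$ does not depend on the rest of the stack, and $G_N(\eta)$ is concentrated on $\eta$.

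For $n<N$, $G_n$ is the absorption law of the following chain on heads, whose weights are evaluated at $n$.

- A swap changes the head.
- A pop is absorbed, with the new state as outcome.
- A push that enters $q$ and writes $bc$ draws an outcome from $G_{n+1}(q,c)$. If this is a state $q'$, the chain moves to $(q',b)$. Otherwise it is absorbed with that outcome.

For $n=0$, transitions that keep the stack empty act as swaps, and the others as pushes with $b=\lambda$. The expected absorption time is always at most $\tau$.

Compute $G_{N-1},\dots,G_0$ in turn. Solve each linear system exactly, then round its solution down to multiples of $\varepsilon$. The computed vectors lie entrywise below the true ones. Let $e_n$ be their largest missing mass at height $n$. Using the computed $G_{n+1}$ amounts to killing the chain with probability at most $e_{n+1}$ at each step. Hence
$$e_n\le\tau e_{n+1}+2m\varepsilon,\qquad\text{so}\qquad e_n\le2mN\tau^N\varepsilon .$$
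The required law is obtained by composing at most $N$ of these vectors, from the top of the initial stack down to height 0. The errors add up, so it suffices to take $\log(1/\varepsilon)$ polynomial in $\ell$ and $N$. ∎

**Theorem 4.2.** *The CRP of increasing pPDA is solvable in time polynomial in $\ell$ and $B$.*

*Proof.* Choose $h$ as in Theorem 3.1 and apply Proposition 4.1 with $N=h+k$. By Lemma 2.4, the probability that the flag is raised at the first visit to height $N$ is within $2^{-k}$ of the probability of reaching $A$. ∎

### 4.2 Running procedures before the collapse

Our reductions use recursive procedures that have no parameters, have finitely many local states, and return one bit. We compile them into a pPDA with control states $0$ and $1$. The stack letters are the local states, and the control state holds the last returned bit.

- A call is a push of weight $X+1$ that writes the continuation and then the entry point of the callee. It is the only transition enabled at its head.
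- Local steps, including coin tosses with rational bias, are swaps.
- Returning $b$ is a swap to a letter $\mathsf r_b$. This letter enables a pop of weight $B$ into state $b$, and a push $\mathsf r_b\to\mathsf r_b\mathsf r_b$ of weight $X+1$.

In our procedures a call or a return can be reached from every local state, whatever the last returned bit. So the automaton is increasing, with capacity $B$. A return *fails* if its copies of $\mathsf r_b$ are never all popped.

**Lemma 4.3.** *If $4$ divides $B$, a return started at height at most $B/4$ fails with probability at most $2^{-B/4}$.*

*Proof.* Below height $B/2$ the pop is at least twice as likely as the push, so $2^{\mathrm{height}}$ is a supermartingale. A failing return almost surely reaches height $B/2$, and this has probability at most $2^{B/4-B/2}$. ∎

In both reductions, the initial stack contains only the main procedure and the target is $(1,\lambda)$.

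**Proposition 4.4.** *For unary $B$, the CRP of increasing pPDA is P-complete.*

*Proof.* Evaluating a circuit of NAND gates is P-complete under logspace reductions [12]. Let $D$ be the number of gates. The procedure of a gate calls those of its two arguments and returns their NAND. There are at most $2^{D+1}$ returns, at heights at most $D+1$. With $B=4(D+3)$, the probability of the target is at least $3/4$ if the circuit is true, and $0$ otherwise. ∎

### 4.3 An exponential lower bound

Binary weights allow an exponential recursion depth, but there are still only polynomially many procedures. We therefore store an entire tape in the bias of one returned bit.

A *positive circuit* is an arithmetic circuit whose gates are $u+v$, $uv$, $1/u$ and positive rational constants. We first simulate a machine by iterating such a circuit. The encoding of stacks in base 4 comes from Siegelmann and Sontag [14]. Iterated circuits, over $\max$ and $+$, also underlie the EXPTIME-hardness of value iteration [2].

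Consider a deterministic machine with $K$ states and two stacks. The stacks are infinite words over $\{-1,1\}$, initially filled with $1$. A step reads the state and the two top digits, updates the state, and pushes, pops or does nothing on each stack. The accepting state is never left. Such a machine simulates a Turing machine with polynomial overhead, the input being written by the control.

**Lemma 4.5.** *Let $T\ge K$ exceed a suitable absolute constant. In time polynomial in $K$ and $\log T$, one can build a positive circuit $F:\mathbb R_{>0}^{K+2}\to\mathbb R_{>0}^{K+2}$ and a positive rational vector $u^0$ such that:*

1. *the first coordinate of $F^T(u^0)$ is at least $4$ if the machine accepts within $T$ steps, and at most $1/4$ otherwise;*
2. *during these $T$ evaluations of $F$, all gate values lie in $[2^{-cT},2^{cT}]$, where $c$ is an absolute integer constant.*

*Proof.* • **Encoding.** Represent a configuration by $x\in\mathbb R^{K+2}$. The coordinate of a state is $3$ if the state is current and $-3$ otherwise. The accepting state comes first. The coordinate of a stack $d_0d_1\cdots$, with $d_0$ on top, is $3\sum_i d_i4^{-i}$. Thus $2\le|x_i|\le4$ for all $i$, and the sign of a stack coordinate is its top digit.

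Pushing $d$ maps $x_i$ to $3d+x_i/4$. Popping $d$ maps $x_i$ to $4x_i-12d$. So a step splits into $4K$ cases. Each case $\kappa$ prescribes the signs $\sigma_j$ of three coordinates, and exactly one case applies to a configuration. In that case
$$x_i'=\alpha_{\kappa,i}\,x_i+\beta_{\kappa,i},\qquad\alpha_{\kappa,i}\in\{0,\tfrac14,1,4\},\quad\beta_{\kappa,i}\in\mathbb Z\cap[-12,12].$$

• **The circuit.** It operates on approximations $u_i$ of $2^{x_i}$, starting from the exact initial values $u_i^0\in\{1/8,8,16\}$. Let $M$ be the power of two with $3T\le M<6T$. Put
$$z_\kappa=\prod_j\frac1{1+u_j^{-\sigma_jM}},\qquad F_i(u)=\frac{\sum_\kappa z_\kappa\,y_{\kappa,i}}{\sum_\kappa z_\kappa}.$$
The product ranges over the three coordinates tested by $\kappa$, and powers are computed by repeated squaring.

Here $y_{\kappa,i}=2^{\beta_{\kappa,i}}u_i^{\alpha_{\kappa,i}}$, except that a fourth root is replaced by two approximate square roots. These use Heron's iteration $a_0=1$, $a_{j+1}=(a_j+u/a_j)/2$, which needs no subtraction and satisfies
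$$\frac{a_j-\sqrt u}{a_j+\sqrt u}=\Big(\frac{1-\sqrt u}{1+\sqrt u}\Big)^{2^j}.$$
For $u\in[1/32,32]$, the fraction on the right has modulus below $2^{-1/2}$. We perform $1+\log_2M$ iterations, which gives relative error $O(2^{-M})$.

• **Errors.** Suppose that $|\log_2u_i-x_i|\le e\le1$ for all $i$. Then $\log_2u_i$ has the sign of $x_i$ and modulus between $1$ and $5$. So $z_\kappa\ge1/8$ for the case that applies, and $z_\kappa\le2^{-M}$ for all others. All $y_{\kappa,i}$ lie between two positive absolute constants. It follows that
$$|\log_2F_i(u)-x_i'|\le4e+O(K2^{-M}).$$
By induction, the error during the first $T$ steps is $O(K4^T2^{-M})=O(T2^{-T})$, which is at most $1$. This proves item 1. Since the inputs stay in $[1/32,32]$, every gate value lies between $2^{-O(M)}$ and $2^{O(M)}$. This proves item 2. ∎

**Theorem 4.6.** *For binary $B$, the CRP of increasing pPDA is EXPTIME-complete. Hardness holds with two control states, linear push weights and a single target configuration. Moreover, for some $\delta>0$, no deterministic algorithm solves the CRP in time $\ell^{O(1)}B^\delta$.*

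*Proof.* The upper bound is Theorem 4.2. An instance of a language in EXPTIME yields a two-stack machine of polynomial size and an exponential time bound $T$. Take $F$ and $u^0$ from Lemma 4.5. Insert identity gates so that the circuit is layered, with inputs in layer $0$ and outputs in layer $D$. Let $H=1+T(D+1)$.

• **Gates as procedures.** The *odds* of a random bit are $\mathbf{Pr}(1)/\mathbf{Pr}(0)$. The procedure of a gate will return a bit whose odds are the value of the gate. We use rejection sampling, as in [13]. Circuits of polynomial depth are encoded by return probabilities in [8].

For two independent bits with odds $u$ and $v$, the outcomes $00,10,01,11$ have probabilities proportional to $1,u,v,uv$. This justifies the following procedures.

| Gate | Procedure |
|---|---|
| constant | Toss a coin with these odds. |
| $u$, resp. $1/u$ | Call the argument and return its bit, resp. the complement. |
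| $uv$ | Call both arguments. Return $0$ on $00$ and $1$ on $11$. Otherwise start again. |
| $u+v$ | Call both arguments. Return $0$ on $00$ and $1$ on $10$ or $01$. Otherwise start again. |
| input $i$ | If the height is $H$, toss a coin with odds $u_i^0$. Otherwise call output $i$ and return its bit. |

The main procedure is input 1, at height 1.

Consider first the *ideal* execution, where height tests are exact and no return fails. Input procedures run at the heights $1+s(D+1)$ with $0\le s\le T$. By downward induction on $s$, input $i$ returns there a bit with odds $F^{T-s}(u^0)_i$. So the main procedure returns $1$ with probability at least $4/5$ on a positive instance, and at most $1/5$ on a negative one.

In each round of a binary gate, the outcome $00$ has probability at least $(1+2^{cT})^{-2}$. By Wald's identity and induction on the height, the expected total number of calls, including the main one, is at most
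$$\big(1+2(1+2^{cT})^2\big)^H\le2^L,\qquad\text{where } L=(2cT+4)H.$$

• **Measuring the height.** Let $\mu$ be the least integer such that $2^\mu\ge2H'(L+5)$, where $H'=H+\mu+1$. Since $H$ and $L$ are $T^{O(1)}$, we have $\mu=O(\log T)$.

Add a letter $S_0$ with two transitions: a swap to $\mathsf r_0$ of weight $2H'$, and a push $S_0\to\mathsf r_1\mathsf r_1$ of weight $2X+1$. At height $n$, it acts as a procedure that returns a bit with odds $(2n+1)/(2H')$. Let $S_{j+1}$ be the product gate both of whose arguments are $S_j$. An input procedure tests the height by calling $S_\mu$, and reads the answer $1$ as "the height is $H$".

If the caller is at height $n\le H$, all resulting calls of $S_0$ run at height $n+\mu+1$. The odds of the answer are therefore
$$\Big(1+\frac1{2H'}\Big)^{2^\mu}\ \text{ if } n=H,\qquad\text{at most }\Big(1-\frac1{2H'}\Big)^{2^\mu}\ \text{ if } n<H.$$
The answer is thus wrong with probability at most $2^{-2^\mu/(2H')}\le2^{-L-5}$. Two independent bits with the same law agree with probability at least $1/2$. So a test makes at most $5^\mu$ calls on average.

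• **Choosing the capacity.** Let $B=4(H'+L+3\mu+6)$. In the ideal execution, let the tests be run as well, with their answers replaced by the correct ones. The real execution can be coupled with this one until the first wrong answer or failed return.

The expected number of wrong answers is at most $2^L2^{-L-5}=1/32$. The expected number of returns is at most $2^L(1+5^\mu)\le2^{L+3\mu+1}$. They all start at heights at most $H'+1\le B/4$. By Lemma 4.3, one of them fails with probability at most $1/32$.

Hence the target has probability at least $4/5-1/16>2/3$ on a positive instance, and at most $1/5+1/16<1/3$ on a negative one. The automaton is built in polynomial time, which proves EXPTIME-hardness.

• **Dependence on $B$.** The construction gives $B=T^{O(1)}$. By the time hierarchy theorem, some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For this language, $\ell=n^{O(1)}$ and $B\le2^{an}$ for some constant $a$ and all large $n$. So $\delta=1/(2a)$ is suitable. ∎

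## 5 Model checking of pushdown automata

Lemma 2.4 says nothing about a parity condition, whose truth is determined at arbitrarily large heights. However, after the collapse, pops become isolated events, and the acceptance probability is essentially that of a finite Markov chain. The proof of the next proposition is in the Appendix.

**Proposition 5.1.** *Given a prepared pPDA, one can compute in polynomial time an integer $C\ge1$ and, for each non-empty head $\eta$, a rational $v(\eta)\in[0,1]$ with the following property. From every configuration with head $\eta$ and height $n$, the acceptance probability is within $C/n$ of $v(\eta)$.*

**Theorem 5.2.** *For increasing pPDA with binary weights, the MCP is EXPTIME-complete. Whether the acceptance probability is $0$, and whether it is $1$, can be decided in polynomial time.*

*Proof.* • **Approximation.** Let $N$ be the height of $s_0$ plus $2^kC$. By the strong Markov property and Proposition 5.1, the acceptance probability is within $2^{-k}$ of the mean of $v$ at the first visit to height $N$. Proposition 4.1 approximates this mean in exponential time. Hardness follows from Theorem 4.6, with the property "the idle loop of $(1,\lambda)$ is fired". In the same way, Proposition 4.4 gives P-hardness for unary $B$.

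• **Qualitative problems.** We claim that the probability is positive if and only if some head $\eta$ with $v(\eta)>0$ occurs in infinitely many reachable configurations. If it does, one of these configurations has a height $n$ with $C/n<v(\eta)$, so its acceptance probability is positive. Otherwise $v$ vanishes on all reachable configurations of large height $N$. The probability is then at most $C/N$ for all large $N$, so it is $0$.

The reachable configurations form a regular set, for which a finite automaton is computable in polynomial time [10]. So the condition can be tested in polynomial time. For probability $1$, add one to every priority and test for probability $0$. ∎

## 6 Conclusion and perspectives

For finite targets, the capacity of a congested system plays the role of a resource bound: it measures space for channel systems and time for pushdown automata. After the collapse, a stack is described asymptotically by a finite chain, while channels either freeze or keep their full computing power.

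One entry of our table is not tight. For unary capacity, we only know that the MCP of increasing pPDA is P-hard and in EXPTIME. It would also be interesting to settle the case of a single control state, in both models. Our lower bounds use the control state, which ordinary queueing networks do not have.

## Appendix

We prove Proposition 5.1. Separating fast and rare transitions is classical for inhomogeneous finite chains (see [15]). We need a version with effective error bounds.

The letter $C$ denotes integers computable in polynomial time, which may change from line to line. We may assume $n\ge C$, since the claim is trivial otherwise. The norm of a matrix is its largest absolute row sum.

**Stages.** Start at height $n$. For $j\ge n$, *stage $j$* is the part of the run between the first visits to heights $j$ and $j+1$. It is almost surely finite. Let $Y_j$ consist of the control state and the two top letters at the start of stage $j$, together with the largest priority of stage $j-1$ (or $0$ if $j=n$). Acceptance is determined by the set of values that $(Y_j)$ takes infinitely often.

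At height $i$, the next change of height is a pop with probability at most $B/i$. In a stage with at least two pops, the changes of height begin with (pop, pop) or (pop, push, pop). Such a stage has conditional probability at most $2B^2/(j-1)^2$. A stage with at most one pop never reads below the two letters recorded in $Y_j$.

Let $P(j)(y,y')$ be the probability that stage $j$, started with $Y_j=y$, has at most one pop and yields $Y_{j+1}=y'$. It is an absorption probability in a finite chain of polynomial size. This chain records the changes of height so far, the state, at most two letters and the largest priority. A second pop sends it to a failure state. By Definition 2.2 it is absorbed almost surely.

By Cramer's rule, the entries of $P(j)$ are quotients of integer polynomials in $j$, computable in polynomial time. They are bounded, so polynomial division gives rational matrices $P_0,P_1$ such that
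$$\|P(j)-P_0-P_1/j\|\le C/j^2\qquad(j\ge C).$$
The row sums of $P(j)$ are $1-O(j^{-2})$. Hence $P_0$ is stochastic and the rows of $P_1$ sum to zero. Also $P_1$ is non-negative wherever $P_0$ vanishes. So we can compute an integer $c\ge1$ such that $R=P_0+P_1/c$ is stochastic. Stages with a pop do not contribute to $P_0$, so a row of $P_0$ depends only on the head.

**Rare events.** Define a chain $(Y'_j)$ with $Y'_n=Y_n$ as follows. Mark each time $j\ge n$ independently with probability $c/j$. Use the matrix $R$ at marked times and $P_0$ at the others. The resulting transition matrix is $P_0+P_1/j$. Coupling step by step, the entire sequences $(Y_j)$ and $(Y'_j)$ agree except with probability at most $\sum_{j\ge n}C/j^2\le C/n$.

Almost surely there are infinitely many marked times $t_1<t_2<\cdots$. Put $U_i=Y'_{t_i}$, and let $J$ be the set of values that $(U_i)$ takes infinitely often. Let $I(J)$ be the set of values reachable from $J$ by one edge of $R$ followed by any number of edges of $P_0$.

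The values that $(Y'_j)$ takes infinitely often lie in $I(J)$. Conversely, after a late marked time with value $y$, each fixed path of the above form from $y$ is followed with probability bounded away from zero. By the conditional Borel–Cantelli lemma, every element of $I(J)$ almost surely occurs infinitely often. So acceptance is almost surely a function of $J$.

**A homogeneous chain.** Let $\Pi$ be the Cesàro limit of the powers of $P_0$, and let $Z=(\mathrm{Id}-P_0+\Pi)^{-1}$ be the fundamental matrix. Both are computable in polynomial time. For every $r\ge1$,
$$\sum_{g<r}(P_0^g-\Pi)=(\mathrm{Id}-P_0^r)Z,$$
and this matrix has norm at most $2\|Z\|$.

Starting at time $t$, exactly $g$ unmarked times precede the next marked one with probability
$$\gamma_g=\frac c{t+g}\prod_{s<g}\Big(1-\frac c{t+s}\Big).$$
This sequence is non-increasing and sums to $1$. Summation by parts gives
$$\Big\|\sum_g\gamma_gP_0^g-\Pi\Big\|\le2\|Z\|\gamma_0\le C/t.$$
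So the law of $U_1$ is within $C/n$ of $\Pi(Y_n,\cdot)$. Given the past up to $t_i$, the law of $U_{i+1}$ is within $C/t_i$ of $(R\Pi)(U_i,\cdot)$. Moreover,
$$\mathbf E\sum_i\frac1{t_i}=\sum_{j\ge n}\frac c{j^2}\le\frac{2c}n.$$
Except with probability $C/n$, the entire sequence $(U_i)$ can therefore be coupled with the homogeneous chain that has initial law $\Pi(Y_n,\cdot)$ and matrix $R\Pi$.

Define $v$ as the probability that this chain ends in a bottom strongly connected component $J$ such that the largest priority recorded in $I(J)$ is even. It is rational and computable in polynomial time. Since $\Pi=P_0\Pi$, it depends only on the initial head. The two couplings show that it is within $C/n$ of the acceptance probability. ∎
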